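\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\COT}{\mathit{COT}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\norm}[1]{\|#1\|}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{An Edgeworth Expansion for Circular Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal transport distance between a probability measure on the circle and its empirical measure has a limit law at scale $n^{-1/2}$, found by Hundrieser, Klatt and Munk. Strong approximation bounds the error of this law by $O(n^{-1/2}\log n)$. We show that the error is in fact $O(1/n)$ and prove an Edgeworth expansion with uniform remainder $O(n^{-1-\delta})$. This holds for every piecewise H\"older density that is bounded away from zero, including the von Mises and wrapped Cauchy families. For measures that merely dominate a multiple of the uniform law, the error is $n^{-1+o(1)}$ at most. For the uniform law we compute the $1/n$ term of the mean and conclude that the order $1/n$ is exact. The transport functional is not smooth, and the proof compensates for this with an antithetic version of the Hungarian coupling. As an application, the level error of the circular optimal transport test is $O(1/n)$, as it is for Watson's test.
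\end{abstract}

\section{Introduction}

Optimal transport (OT) distances are widely used as goodness of fit statistics, and their critical values are usually taken from a limit law. Such laws are known on the real line \cite{dBGM}, on finite spaces \cite{SM} and in general low-dimensional settings \cite{HKMS}; see \cite{survey} for a review and \cite{FM} for recent null limits on tori. The reliability of the resulting tests depends on how fast the limit is approached. We settle this question for circular data with a regular null distribution.

Identify the circle $S^1=\R/\Z$ with $[0,1)$ and let $\lambda$ be Lebesgue measure. For probability measures $\mu,\nu$ with distribution functions $F_\mu,F_\nu$, the circular OT (COT) distance with geodesic cost is \cite{DSS,WPR}
\begin{equation}\label{eq:cot}
\COT(\mu,\nu)=\min_{a\in\R}\int_0^1|F_\mu(x)-F_\nu(x)-a|\,dx .
\end{equation}
Let $\hat\mu_n$ be the empirical measure of $n$ independent observations from $\mu$, and let $B$ be a standard Brownian bridge. Hundrieser, Klatt and Munk \cite[Theorem 3.1]{HKM} proved that
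\begin{equation}\label{eq:limit}
T_n:=\sqrt n\,\COT(\hat\mu_n,\mu)\xrightarrow{\ \mathcal D\ }T:=\min_{a\in\R}\int_0^1|B(F_\mu(x))-a|\,dx
\end{equation}
and based a test on this result. They observed in simulations that the approximation is already good for $n=30$, but proved no rate. The functional in \eqref{eq:limit} is Lipschitz in the supremum norm. The theorem of Koml\'os, Major and Tusn\'ady \cite{KMT} therefore gives a Kolmogorov error $O(n^{-1/2}\log n)$ when $T$ has a bounded density. We know of no better bound in the literature.

More is known for smooth statistics. G\"otze obtained the rate $1/n$ and asymptotic expansions for quadratic functionals \cite{G79} and for higher-order von Mises functionals, including $L^p$ norms with even $p$ \cite{G84}; see also \cite{BGZ}. Cs\"org\H o and Faraway \cite{CF} treat the $1/n$ correction for Watson's statistic, the $L^2$ counterpart of $T_n$. These methods rely on several derivatives of the functional. The functional in \eqref{eq:cot} is a quotient $L^1$ norm. Its formal second derivative is already a local time, taken at a random level that depends on the whole path.

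Our main result, Theorem~\ref{thm:main}, shows that an expansion nevertheless holds. If $\mu$ has a piecewise H\"older density bounded away from zero, then there are $\delta>0$ and a bounded smooth function $\Psi_\mu$ with
\begin{equation}\label{eq:main}
\sup_{x\in\R}\Big|\Prb(T_n\le x)-\Prb(T\le x)-\frac{\Psi_\mu(x)}{n}\Big|=O(n^{-1-\delta}).
\end{equation}
If only $\mu\ge c_0\lambda$ for some $c_0>0$, the Kolmogorov error in \eqref{eq:limit} is $O(n^{-1+\gamma})$ for every $\gamma>0$. For the uniform law, Theorem~\ref{thm:unif} gives
\[
\E T_n=\frac{\pi-2}{\sqrt{8\pi}}\Big(1+\frac1{12n}\Big)+O(n^{-3/2}),
\]
which implies that the Kolmogorov error is of exact order $1/n$.

The proof couples two empirical processes and three Brownian bridges so that their first-order coupling errors cancel. The construction combines the dyadic scheme of \cite{KMT} with the Monte Carlo idea of antithetic variables. We show that the remaining second-order error depends regularly on the level $a$ in \eqref{eq:cot}. Smoothing the functional therefore hardly changes the $1/n$ term, and the smoothed functional can be expanded by Lindeberg's method.

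Section~\ref{sec:rep} states the assumptions and introduces the smoothing. Section~\ref{sec:coupling} constructs the coupling, and Section~\ref{sec:limit} proves \eqref{eq:main}. Section~\ref{sec:test} treats the COT test and the uniform law. Section~\ref{sec:disc} lists open questions.

\section{Circular Optimal Transport: Representation and Smoothing}\label{sec:rep}

We use two assumptions, the first of which is in force throughout.
\begin{itemize}
\item[\textbf{(B1)}] There is $c_0>0$ with $\mu\ge c_0\lambda$.
\item[\textbf{(B2)}] The measure $\mu$ has a density, and $S^1$ is a finite union of arcs on each of which this density is H\"older continuous with exponent $\kappa\in(0,1]$.
\end{itemize}

\begin{example}
The uniform, von Mises, wrapped Cauchy and wrapped normal laws satisfy both assumptions. Assumption (B1) alone allows atoms and singular parts. Some condition is needed for a rate faster than $n^{-1/2}$: for $\mu=\frac12(\delta_0+\delta_{1/2})$ the limit $T=|B(1/2)|/2$ has a continuous law, while $T_n$ has atoms of order $n^{-1/2}$.
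\end{example}

By (B1), the image of $\lambda$ under $F_\mu$ has a probability density $q\le1/c_0$ on $[0,1]$. Under (B2), $q=1/(F_\mu'\circ F_\mu^{-1})$ is also bounded away from zero and piecewise $\kappa$-H\"older. For a bounded Borel function $x$ on $[0,1]$, with supremum norm $\norm x$, and for $\eta\in[0,1]$, put
\[
K^\eta_x(a):=\int_0^1\sqrt{(x(u)-a)^2+\eta^2}\;q(u)\,du,\qquad N_\eta(x):=\min_{a\in\R}K_x^\eta(a),
\]
and write $K_x=K_x^0$. If $\U_n$ denotes the uniform empirical process, then $T_n$ has the law of $N_0(\U_n)$, and $T=N_0(B)$. Each $N_\eta$ is even and $1$-Lipschitz, and $|N_\eta-N_0|\le\eta$.

Let $\zeta$ have density $\frac12(1+z^2)^{-3/2}$, and let $\E_\zeta$ denote integration over $\zeta$ alone. Since $\E_\zeta|y-\zeta|=\sqrt{1+y^2}$, smoothing amounts to averaging over the level:
\begin{equation}\label{eq:conv}
K_x^\eta(a)=\E_\zeta K_x(a+\eta\zeta).
\end{equation}
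Minimizers are stable in the following sense:
\begin{equation}\label{eq:stable}
\text{if $a$ minimizes $K^\eta_x$ and $\norm{x-y}\le r$, then $K^\eta_y$ has a minimizer in $[a-r,a+r]$.}
\end{equation}
Indeed, by convexity of the integrand, the right derivative of $K_y^\eta$ at $a+r$ is at least that of $K^\eta_x$ at $a$, hence nonnegative. Likewise the left derivative at $a-r$ is nonpositive.

\section{An Antithetic Hungarian Coupling}\label{sec:coupling}

Put $\eps=n^{-1/2}$. In the proofs we may assume that $n$ is large. Borrowing a notation from random matrix theory, we write $V\prec b$ or $V=O_\prec(b)$ if
\[
\norm V_{L^r}\le C_{r,\gamma}\,n^\gamma b\qquad\text{for all }r\ge1,\ \gamma>0,
\]
uniformly in all parameters on which $V$ depends, with $\mu$ fixed. Such bounds can be multiplied, integrated and passed through conditional expectations. They also persist under maxima over polynomially many variables. An event is \emph{negligible} if its probability is $O(n^{-r})$ for all $r$. By H\"older's inequality, negligible events can be ignored when $1/b$ and all $L^r$ norms of $V$ are bounded by a fixed power of $n$, as they are wherever we do so.

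If the variables $\xi_I$ are conditionally independent given $\F$, then symmetrization and Khintchine's inequality give
\begin{equation}\label{eq:MZ}
\Big\|\sum_I\big(\xi_I-\E[\xi_I\mid\F]\big)\Big\|_{L^r}\le C_r\Big\|\Big(\sum_I\xi_I^2\Big)^{1/2}\Big\|_{L^r}.
\end{equation}

\subsection{Construction}

Let $Z$ be standard normal. For an integer $M\ge0$, let $H_M$ be the nondecreasing function for which $H_M(Z)$ is distributed as a sum of $M$ independent random signs. Its level sets are intervals. Let $\rho_M$ map each of these intervals onto itself, reversing order and preserving the normal law. The next lemma rests on an estimate for binomial cutpoints, of which sharper versions are due to Carter and Pollard \cite{CP}.

\begin{lemma}\label{lem:bin}
Uniformly in $0\le M\le n$,
\[
\rho_M(Z)-Z\prec(1+M)^{-1/2},\qquad H_M(Z)-\sqrt M\,\frac{Z+\rho_M(Z)}2\prec(1+M)^{-1/2}.
\]
\end{lemma}

\begin{proof}
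Let $L=\log n$. The claim is trivial for $M\le L^{10}$, so let $M>L^{10}$. For attainable values $|y|\le L\sqrt M$, Stirling's formula gives
\[
\Prb(H_M(Z)=y)=\Prb(|\sqrt MZ-y|\le1)\,(1+O(L^4/M)).
\]
Beyond this range both laws have mass $O(e^{-L^2/3})$. Summing, we obtain for attainable $0\le y\le L\sqrt M/2$ that
\[
\Prb(H_M(Z)\ge y)=\Prb(\sqrt MZ\ge y-1)\,(1+O(L^4/M)).
\]
The normal hazard rate is bounded below on $[-1,\infty)$. Together with symmetry, this shows that for $|y|\le L\sqrt M/3$ the interval $\{H_M=y\}$ has endpoints $(y\pm1)/\sqrt M+O(L^4/M)$. On it the normal density is constant up to a factor $1+O(L/\sqrt M)$. Hence $z+\rho_M(z)$ equals the sum of the endpoints up to $O(L/M)$. These intervals cover $[-L/4,L/4]$, and $\{|Z|>L/4\}$ is negligible.
\end{proof}

For a dyadic interval $I\subset[0,1]$, let $I',I''$ be its left and right halves and let $\Lambda_I$ be the tent function on $I$ of height $1/2$. Write $x[I]$ for the increment of a function $x$ over $I$, and $P_jx$ for its linear interpolation on $2^{-j}\Z$. Then
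\[
P_{j+1}x-P_jx=\sum_{|I|=2^{-j}}(x[I']-x[I''])\,\Lambda_I .
\]
We call $x[I']-x[I'']$ the \emph{coefficient} of $x$ at $I$. Take independent standard normal variables $Z_I$ and define counts recursively by
\[
M_{[0,1]}=n,\qquad M_{I'}+M_{I''}=M_I,\qquad M_{I'}-M_{I''}=H_{M_I}(Z_I).
\]
They have the joint law of the cell counts of a uniform sample, so they determine a uniform empirical process $U^+$ with $U^+[I]=\eps(M_I-n|I|)$. Put
\[
B=\sum_I\sqrt{|I|}\,Z_I\Lambda_I,\qquad B^+=\sum_I\sqrt{|I|}\,\rho_{M_I}(Z_I)\Lambda_I .
\]
Both are Brownian bridges, because $M_I$ depends only on the variables attached to strict ancestors of $I$. The pair $(U^+,B)$ is the coupling of \cite{KMT}. Applying the same construction to $(-Z_I)$ gives $\tilde U^+$ and $\tilde B^+$, and we set $U^-=-\tilde U^+$ and $B^-=-\tilde B^+$.

From now on $Y$ ranges over the five paths $U^\pm,B,B^\pm$, which carry the weights
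\[
w_{U^\pm}=1,\qquad w_B=-1,\qquad w_{B^\pm}=-\tfrac12 .
\]
The weights sum to zero, and every bounded even functional $f$ satisfies
\begin{equation}\label{eq:anti}
\E\sum_Yw_Yf(Y)=2\big(\E f(\U_n)-\E f(B)\big).
\end{equation}

Let $\F_j=\sigma(Z_I:|I|>2^{-j})$. Each $P_jY$ is $\F_j$-measurable. Given $\F_j$, the restrictions of the five-tuple to distinct dyadic intervals of length $2^{-j}$ are independent. On such an interval $I$, the conditional law of $Y-P_jY$ is that of a Brownian bridge if $Y\in\{B,B^\pm\}$. For $Y=U^+$, its value at relative position $v\in[0,1]$ has the conditional law of $\eps(\mathrm{Bin}(M_I,v)-M_Iv)$. The same holds for $-U^-$ with its own counts. In particular $\E[Y\mid\F_j]=P_jY$.

Choose $J$ with $2^J\le n<2^{J+1}$ and decompose
\[
W:=\sum_Yw_YY=\sum_{j=0}^JW_j,\qquad W_j=P_{j+1}W-P_jW\quad(j<J),\qquad W_J=W-P_JW .
\]
Then $\E[W_j\mid\F_j]=0$ for all $j\le J$.

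\begin{lemma}\label{lem:coupling}
We have $\norm{Y-B}\prec\eps$ for all five paths, and $\norm{W_j}\prec\eps^22^{j/2}$ for $0\le j\le J$.
\end{lemma}

\begin{proof}
At level $J$ all counts are $O_\prec(1)$, and the Brownian oscillations are $O_\prec(\eps)$. Thus $\norm{Y-P_JY}\prec\eps$, which also gives the bound on $W_J$.

Let $|I|=\ell=2^{-j}$ with $j<J$. Binomial tail bounds give $\sqrt{M_I}-\sqrt{n\ell}\prec1$ and $(1+M_I)^{-1}\prec(n\ell)^{-1}$. By Lemma~\ref{lem:bin}, applied conditionally on $M_I$, the coefficients
\[
\eps\big(H_{M_I}(Z_I)-\sqrt{n\ell}\,Z_I\big)\quad\text{and}\quad\sqrt\ell\,\big(\rho_{M_I}(Z_I)-Z_I\big)
\]
of $U^+-B$ and $B^+-B$ are $O_\prec(\eps)$. Summation over the $O(\log n)$ levels and symmetry prove the first claim. It follows that
\[
\sqrt{M_I}-\sqrt{n\ell}=\frac{U^+[I]}{2\sqrt\ell}-\frac{(\sqrt{M_I}-\sqrt{n\ell})^2}{2\sqrt{n\ell}}=\frac{B[I]}{2\sqrt\ell}+O_\prec(\eps\ell^{-1/2}).
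\]
By Lemma~\ref{lem:bin} again, the coefficient of $U^+-\frac12(B+B^+)$ at $I$ is therefore
\[
\eps\,\frac{Z_I\,B[I]}{2\sqrt\ell}+O_\prec(\eps^2\ell^{-1/2}).
\]
Now $W$ is this path minus the same path built from $(-Z_I)$. The leading term is unchanged by the change of signs, so it cancels.
\end{proof}

By Lemma~\ref{lem:coupling}, Markov's inequality and a diagonal argument, there is a deterministic sequence $\omega=\omega_n=n^{o(1)}$ with $\omega\to\infty$ such that the event
\[
\G=\Big\{\max_Y\norm{Y-B}\le\omega\eps,\quad|B(u)-B(v)|\le\omega\max(|u-v|,1/n)^{1/2}\ \text{for all }u,v\Big\}
\]
has negligible complement.

\subsection{Size and Regularity of the Coupling Error}

Consider the integrands
\[
h^0(u,a)=\eps^{-2}\sum_Yw_Y|Y(u)-a|,\qquad h^{Y,s}(u,a)=\frac{\sign(a+s-Y(u))-\sign(a-B(u))}{\eps},
\]
where $|s|\le\omega\eps$. For any one of them, denoted by $h$, put $R_S(a)=\int_Sh(u,a)q(u)\,du$ and $R=R_{[0,1]}$. Almost surely all level sets of the five paths are Lebesgue null. So each $K_Y$ is continuously differentiable, and
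\[
R^0=\eps^{-2}\sum_Yw_YK_Y,\qquad R^{Y,s}(a)=\eps^{-1}\big(K_Y'(a+s)-K_B'(a)\big).
\]

We need a standard occupation bound. For a deterministic Borel set $S\subset[0,1]$, $a\in\R$, $y>0$ and an integer $r\ge1$,
\begin{equation}\label{eq:occ}
\big\|\lambda\{u\in S:|B(u)-a|\le y\}\big\|_{L^r}\le C_r\,y\sqrt{\lambda(S)} .
\end{equation}
By time reversal it suffices to consider $S\subset[0,1/2]$. Given the path up to $v<u\le1/2$, the variable $B(u)$ is normal with variance at least $(u-v)/2$. The $r$-th moment is thus at most $r!\,(Cy\sup_v\int_S|u-v|^{-1/2}du)^r$, which gives \eqref{eq:occ}.

\begin{lemma}\label{lem:size}
For deterministic $a,s$ and $S$ with $\lambda(S)\ge1/n$ we have $R_S(a)\prec\sqrt{\lambda(S)}$. Moreover $\sup_{a,s}|R(a)|\prec1$.
\end{lemma}

\begin{proof}
We work on $\G$. There $|h^{Y,s}|\le2\eps^{-1}\mathbf 1\{|B-a|\le2\omega\eps\}$, and \eqref{eq:occ} applies.

The difference $\eps^2h^0-\sign(B-a)W$ is $O(\omega\eps)$ and vanishes unless $|B-a|\le\omega\eps$. Also, $\sign(B-a)=\sign(P_jB-a)$ unless $|B-a|\le\omega2^{-j/2}$. By \eqref{eq:occ} and Lemma~\ref{lem:coupling},
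\[
\eps^2R^0_S(a)=\sum_{j=0}^J\int_S\sign(P_jB-a)\,W_j\,q\,du+O_\prec\big(\eps^2\sqrt{\lambda(S)}\big).
\]
Split the $j$-th integral over the dyadic intervals $I$ of length $2^{-j}$. Given $\F_j$, the pieces are independent and centered. The sum of their squares is at most $C\norm{W_j}^2\sum_I\lambda(S\cap I)^2\prec\eps^4\lambda(S)$. So \eqref{eq:MZ} proves the first claim.

On $\G$, each $R$ is constant on $(-\infty,-3\omega]$ and on $[3\omega,\infty)$. Rounding $a$ and $s$ towards zero to the grid $n^{-2}\Z$ changes $R(a)$ by $O_\prec(1/n)$, simultaneously for all $a,s$. For $R^0$ this holds because it is $4n$-Lipschitz. For $R^{Y,s}$ it holds because the maximal time that a path spends in a grid cell is $O_\prec(n^{-3/2})$. Indeed, $U^\pm$ consists of $n+1$ linear pieces of slope $\mp\sqrt n$, and \eqref{eq:occ} covers the bridges. The supremum thus reduces to a maximum over polynomially many points.
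\end{proof}

The next estimate is what removes the factors $n^{o(1)}$ from the final result.

\begin{lemma}\label{lem:reg}
Assume (B2), and let $\ell=2^{-j}$ satisfy $n^{-\kappa/6}\le\ell\le1/4$. There is a random variable $\Omega\prec1$ such that, for all the integrands above and all $a,a'\in\R$,
\[
|R(a)-R(a')|\le\Omega\,\big(\ell^{1/4}+\ell^{-2}|a-a'|\big).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:size} covers $|a-a'|\ge\ell^2$. By the rounding argument, it remains to prove $R(a)-R(a')\prec\ell^{1/4}$ for fixed $s,a,a'$ with $|a-a'|\le2\ell^2$. Let $S$ be the set of points of $[0,1]$ at distance at least $\ell^2$ from $\ell\Z$. Its complement has measure $2\ell$ and contributes $O_\prec(\sqrt\ell)$ by Lemma~\ref{lem:size}. Put $\bar R(a)=\E[R_S(a)\mid\F_j]$.

\emph{Step 1: concentration.} For dyadic $I$ of length $\ell$ let $\xi_I=R_{S\cap I}(a)-R_{S\cap I}(a')$. These variables are independent given $\F_j$, and $\max_I|\xi_I|\prec\sqrt\ell$. On $\G$ we have $h(u,a)=h(u,a')$ unless $|B(u)-a|\le2\ell^2+2\omega\eps$. Hence $\xi_I\ne0$ forces $|B-a|\le5\omega\sqrt\ell$ on all of $I$. By \eqref{eq:occ} this happens for $O_\prec(\ell^{-1/2})$ intervals. Thus $\sum_I\xi_I^2\prec\ell^{1/2}$, and \eqref{eq:MZ} gives
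\[
R_S(a)-R_S(a')=\bar R(a)-\bar R(a')+O_\prec(\ell^{1/4}).
\]

\emph{Step 2: high frequencies.} Let $b=\ell^{-1}\log n$ and $\chi_Y(z)=\int_S\E[e^{izY(u)}\mid\F_j]\,q(u)\,du$. We claim that, on $\G$,
\begin{equation}\label{eq:high}
\int_{|z|\ge b}|\chi_Y(z)|\,|\eps z|^{-k}\,dz\le C\omega\ell,\qquad k=1,2 .
\end{equation}
The relative position $v$ of a point $u\in S$ in its interval $I$ satisfies $v(1-v)\ge\ell/2$. For the three bridges this gives $|\chi_Y(z)|\le e^{-\ell^2z^2/4}$, and \eqref{eq:high} follows. By symmetry it remains to treat $Y=U^+$, for which
\[
g_z(u):=\E[e^{izU^+(u)}\mid\F_j]=e^{izP_jU^+(u)}\big(e^{-i\eps zv}(1-v+ve^{i\eps z})\big)^{M_I}.
\]
On $\G$ we have $|U^+[I]|\le3\omega\sqrt\ell$, and hence $n\ell/2\le M_I\le2n\ell$. The base of the power has squared modulus $1-4v(1-v)\sin^2(\eps z/2)$. For $|z|\le\pi/\eps$ its derivative in $v$ is $O(\eps^2z^2)$. For such $z$ and $u\in S$ we conclude that
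\begin{equation}\label{eq:g}
|g_z(u)|\le e^{-c\ell^2z^2},\qquad|\partial_ug_z(u)|\le C\omega(\ell^{-1}+z^2).
\end{equation}
The first bound disposes of the range $b\le|z|\le\pi/\eps$.

Since $U^+(u)/\eps+nu$ is an integer, we have for $r\in\Z\setminus\{0\}$ and $|z|\le\pi/\eps$
\[
\chi_{U^+}(z+2\pi r/\eps)=\int e^{-2\pi irnu}\,G(u)\,du,\qquad G=\mathbf 1_S\,q\,g_z .
\]
The modulus of this integral is at most $e^{-c\ell^2z^2}$. It is also at most
\[
\frac12\int\Big|G\Big(u+\frac1{2rn}\Big)-G(u)\Big|\,du\le C\omega(\ell^{-1}+z^2)(|r|n)^{-\kappa},
\]
by \eqref{eq:g}, the piecewise H\"older continuity of $q$, and the fact that $S$ consists of $1/\ell$ intervals. The geometric mean of the two bounds has integral at most $C\omega\ell^{-2}(|r|n)^{-\kappa/2}$ in $z$. On the $r$-th period the weight in \eqref{eq:high} is at most $1/|r|$. Summing over $r$ gives $C\omega\ell^{-2}n^{-\kappa/2}\le C\omega\ell$, which proves \eqref{eq:high}.

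\emph{Step 3: low frequencies.} Let $\vartheta$ be an even Schwartz function whose Fourier transform $\hat\vartheta$ takes values in $[0,1]$ and equals one on $[-1,1]$. Put $\vartheta_b=b\,\vartheta(b\,\cdot)$ and $\bar K_Y(y)=\int_S\E[\,|Y(u)-y|\mid\F_j]\,q(u)\,du$. From $|y|=\pi^{-1}\int(1-\cos zy)z^{-2}dz$ we get
\[
(\bar K_Y-\bar K_Y*\vartheta_b)(y)=-\frac1\pi\int e^{-izy}\chi_Y(z)\,\frac{1-\hat\vartheta(z/b)}{z^2}\,dz .
\]
The function $\bar R$ is either $\eps^{-2}\sum_Yw_Y\bar K_Y$ or $\eps^{-1}(\bar K_Y'(\cdot+s)-\bar K_B')$. So \eqref{eq:high} yields $\norm{\bar R-\bar R*\vartheta_b}\le C\omega\ell$ on $\G$. Finally, $\bar R(y)\prec1$ uniformly in $y$ by Lemma~\ref{lem:size}. Minkowski's inequality then gives
\[
\bar R*\vartheta_b(a)-\bar R*\vartheta_b(a')\prec\int|\vartheta_b(a-y)-\vartheta_b(a'-y)|\,dy\le Cb\,\ell^2 .
\]
Hence $\bar R(a)-\bar R(a')\prec\ell$, which completes the proof.
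\end{proof}

\section{Limit Distributions to Second Order}\label{sec:limit}

We pass to distribution functions by Fourier inversion. Define
\[
\Delta_n^\eta(t)=\E e^{itN_\eta(\U_n)}-\E e^{itN_\eta(B)} .
\]

\subsection{Estimates for Characteristic Functions}

\begin{proposition}\label{prop:compare}
For every $\gamma>0$ we have $|\Delta^0_n(t)|\le C_\gamma(1+|t|)^3n^{-1+\gamma}$. If (B2) holds and $n^{-\kappa/2}\le\eta\le1$, then
\[
|\Delta_n^0(t)-\Delta_n^\eta(t)|\le C_\gamma(1+|t|)^3\,n^{-1+\gamma}\,\eta^{1/24}.
\]
\end{proposition}

\begin{proof}
We work on $\G$. For $\theta\in\{0,\eta\}$ let $a_\theta$ be the smallest minimizer of $K_B^\theta$, and let $d_Y^\theta=N_\theta(Y)-N_\theta(B)$. Then $|d_Y^\theta|\le\omega\eps$. By \eqref{eq:conv}, \eqref{eq:stable} and $(K_B^\theta)'(a_\theta)=0$, we have $d_Y^\theta=\Gamma_Y^\theta+Q_Y^\theta$, where
\begin{align*}
\Gamma_Y^\theta&=\E_\zeta(K_Y-K_B)(a_\theta+\theta\zeta),\\
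Q_Y^\theta&=N_\theta(Y)-K^\theta_Y(a_\theta)=\eps\min_{|y|\le\omega\eps}\int_0^y\E_\zeta R^{Y,s}(a_\theta+\theta\zeta)\,ds .
\end{align*}
Moreover $\sum_Yw_Y\Gamma_Y^\theta=\eps^2\,\E_\zeta R^0(a_\theta+\theta\zeta)$. Lemma~\ref{lem:size} therefore gives $Q_Y^\theta\prec\eps^2$ and $\sum_Yw_Yd_Y^\theta\prec\eps^2$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
\sum_Yw_Ye^{itN_\theta(Y)}=e^{itN_\theta(B)}\Big(it\sum_Yw_Yd_Y^\theta-\frac{t^2}2\sum_Yw_Y(d_Y^\theta)^2\Big)+O(|t\omega\eps|^3).
\end{equation}
Together with \eqref{eq:anti}, this proves the first claim.

Now assume (B2). We first show that $|a_\eta-a_0|\le C\sqrt{\omega\eta}$. Let $\omega\eps<r\le\omega$. If $\max B\le a_0+r$, then $K_B'(a_0+r)=1$. Otherwise $B$ crosses $[a_0,a_0+r]$, which on $\G$ takes time at least $r^2/\omega^2$. As $q$ is bounded below, $K_B'(a_0+r)\ge cr^2/\omega^2$ in both cases. Since $K_B'$ is nondecreasing and at least $-1$,
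\[
(K_B^\eta)'(a_0+2r)\ge\frac{cr^2}{2\omega^2}-\Prb(\eta\zeta<-r)\ge\frac{cr^2}{2\omega^2}-\frac{\eta^2}{4r^2}.
\]
This is positive when $r$ is a large constant multiple of $\sqrt{\omega\eta}$, which is an admissible choice for large $n$. The same argument on the left of $a_0$ proves the bound.

Consequently $\E_\zeta|a_\eta+\eta\zeta-a_0|\prec\eta^{1/2}$. Lemma~\ref{lem:reg}, with $\ell$ of order $\eta^{1/6}$, gives for every integrand
\[
\sup_s|\E_\zeta R(a_\eta+\eta\zeta)-R(a_0)|\prec\eta^{1/24}.
\]
The formulas for $\Gamma$ and $Q$ then yield $\sum_Yw_Y(d_Y^\eta-d_Y^0)\prec\eps^2\eta^{1/24}$.

Further, $(K_Y-K_B)'=\eps R^{Y,0}$ implies $\Gamma_Y^\eta-\Gamma_Y^0\prec\eps\eta^{1/2}$. Since $Q_Y^\theta\prec\eps^2$ and $\eps\le\eta$, it follows that $(d_Y^\eta)^2-(d_Y^0)^2\prec\eps^2\eta^{1/2}$. Subtract the two instances of \eqref{eq:taylor}, use $|N_\eta(B)-N_0(B)|\le\eta$, and apply \eqref{eq:anti}.
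\end{proof}

Expansions for smooth functionals of sums in Banach spaces are classical \cite{G81}. We give the argument because we need the dependence on $\eta$ and $t$.

\begin{proposition}\label{prop:smooth}
There are an absolute constant $A\ge3$ and functions $\psi_\eta$, not depending on $n$, such that for $0<\eta\le1$
\[
|n\Delta_n^\eta(t)-\psi_\eta(t)|\le C(1+|t|)^A\eta^{-A}n^{-1/2}.
\]
\end{proposition}

\begin{proof}
The minimizer of $K_x^\eta$ lies in $[-\norm x,\norm x]$, where $(K_x^\eta)''\ge\eta^2(1+2\norm x)^{-3}$. The $k$-th derivative of $y\mapsto\sqrt{y^2+\eta^2}$ is $O(\eta^{1-k})$ for $k\ge1$. By implicit differentiation, $f=e^{itN_\eta}$ is infinitely differentiable for the supremum norm. Each $D^kf(x)$ is integration against a complex measure on $[0,1]^k$, whose total variation is bounded by a polynomial in $|t|$, $1/\eta$ and $\norm x$. In this proof, $O(\cdot)$ includes a factor $(1+|t|)^A\eta^{-A}$.

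Let $V,V_1,V_2,\dots$ be copies of $\U_1$ and let $B,B_1,B_2,\dots$ be Brownian bridges, all independent. Put
\[
\Sigma_k=\eps(V_1+\dots+V_k+B_{k+1}+\dots+B_n),\qquad\A_rg(x)=\frac1{r!}\,\E\big(D^rg(x)[V^{\otimes r}]-D^rg(x)[B^{\otimes r}]\big).
\]
All moments of $\norm{\Sigma_k}$ are uniformly bounded, by the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality. Let $g$ be one of $f,\A_3f,\A_3^2f,\A_4f$. As $V$ and $B$ are centered with equal covariance, $\A_1g=\A_2g=0$. Taylor expansion around $\Sigma_k-\eps V_k=\Sigma_{k-1}-\eps B_k$ gives
\begin{equation}\label{eq:lind}
\E g(\Sigma_k)-\E g(\Sigma_{k-1})=\eps^3\,\E\A_3g(\Sigma_{k-1})+\eps^4\,\E\A_4g(\Sigma_{k-1})+O(\eps^5).
\end{equation}
Here we used that restoring the independent centered summand $\eps B_k$ changes $\E\A_rg$ by $O(\eps^2)$.

Summing \eqref{eq:lind} shows that $\E g(\Sigma_k)=\E g(B)+O(\eps)$. Since $f$ is even, $\A_3f$ is odd and $\E\A_3f(B)=0$. Summing \eqref{eq:lind} for $g=\A_3f$ thus gives $\E\A_3f(\Sigma_k)=k\eps^3\,\E\A_3^2f(B)+O(\eps^2)$. A last summation, for $g=f$, proves the claim with
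\[
\psi_\eta(t)=\E\big(\tfrac12\A_3^2f+\A_4f\big)(B).\qedhere
\]
\end{proof}

For large $t$ we use that $N_0$ is exactly linear under small perturbations supported where the path is far from its median.

\begin{proposition}\label{prop:cramer}
For every $r$ we have $|\E e^{itT_n}|\le C_r|t|^{-r}$ whenever $1\le|t|\le n^2$. Consequently $|\E e^{itT}|\le C_r|t|^{-r}$ for all $|t|\ge1$.
\end{proposition}

\begin{proof}
We may assume that $|t|$ is large. Put $k=\lceil|t|^{1/10}\rceil\le2n^{1/5}$ and $y=k^{-1/4}$. Divide $[0,1]$ into $k$ equal cells. Let $\F$ be generated by their counts $M_I$, and let $\bar U$ be the linear interpolation of $\U_n$ on this grid. Call $I$ \emph{heavy} if $\int_Iq\ge1/(2k)$. There are at least $c_0k/2$ heavy cells.

Fix an integer $m$. Choose $m+1$ heavy cells whose left endpoints $u_0<\dots<u_m$ divide the circle into arcs of length at least $c_m>0$. The counts of the arcs $(u_{i-1},u_i]$, $1\le i\le m$, have joint point probabilities at most $C_mn^{-m/2}$. Hence
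\[
\Prb\Big(\max_i|\U_n(u_i)-\U_n(u_{i-1})|\le8y\Big)\le C_my^m .
\]
Let $E\in\F$ be the event that this maximum exceeds $8y$ and that $|\U_n[I]|\le y$ for all cells. On $E$ we have $n/(2k)\le M_I\le2n/k$. Bernstein's inequality, and the DKW inequality within each cell, give
\[
\Prb(E^c)+\Prb\big(E,\ \norm{\U_n-\bar U}>y\big)\le C_my^m+Cke^{-c\sqrt k}.
\]

Let $\bar a$ be the smallest minimizer of $K_{\bar U}$. On $E$ some $\U_n(u_i)$ is at distance more than $4y$ from $\bar a$. So there are an $\F$-measurable heavy cell $I$ and sign $\sigma$ with $\sigma(\bar U-\bar a)\ge3y$ on $I$. If also $\norm{\U_n-\bar U}\le y$, then \eqref{eq:stable} shows that
\[
N_0(\U_n)=\min_{|a-\bar a|\le y}\Big(\int_{I^c}|\U_n-a|\,q+\sigma\int_I(\bar U-a)\,q\Big)+\sigma\int_I(\U_n-\bar U)\,q .
\]
The two terms on the right are defined on all of $E$ and are independent given $\F$.

Up to an $\F$-measurable constant, the second term is $-\sigma\eps$ times a sum of $M_I$ independent copies of $V=\int_{\inf I}^Uq$, where $U$ is uniform on $I$. Since $q\le1/c_0$ and $I$ is heavy, the law of $V$ dominates $c_0/2$ times the uniform law on $[0,1/(2k)]$. Thus $|\E e^{isV}|\le\exp(-c\min(1,s^2/k^2))$. Altogether,
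\[
|\E e^{itT_n}|\le\exp\big(-c\min(n/k,\,t^2/k^3)\big)+C_mk^{-m/4}+Cke^{-c\sqrt k}.
\]
As $m$ is arbitrary, the first claim follows. The second follows from \eqref{eq:limit}.
\end{proof}

\subsection{Expansion for the Empirical Circular Optimal Transport Distance}

\begin{theorem}\label{thm:main}
Let $\mu$ be a probability measure on $S^1$ that satisfies (B1).
\begin{itemize}
\item[(i)] For every $\gamma>0$ there is a constant $C$, depending only on $c_0$ and $\gamma$, such that for all $n$
\[
\sup_{x\in\R}|\Prb(T_n\le x)-\Prb(T\le x)|\le Cn^{-1+\gamma}.
\]
\item[(ii)] If (B2) holds as well, there are $\delta=\delta(\kappa)>0$, a constant $C_\mu$ and a bounded, infinitely differentiable function $\Psi_\mu$ such that for all $n$
\[
\sup_{x\in\R}\Big|\Prb(T_n\le x)-\Prb(T\le x)-\frac{\Psi_\mu(x)}n\Big|\le C_\mu n^{-1-\delta}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (ii). Let $\beta=\min(\kappa/2,1/(4A))$, $\delta_0=\beta/25$ and $\eta=n^{-\beta}$. Propositions~\ref{prop:compare} and~\ref{prop:smooth} give
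\[
|m\Delta_m^0(t)-\psi_\eta(t)|\le C(1+|t|)^An^{-\delta_0}\qquad\text{for all }n\le m\le2n .
\]
Hence $m\Delta_m^0(t)-n\Delta_n^0(t)$ obeys a bound of the same form. Summing along $n,2n,4n,\dots$, we see that $n\Delta_n^0(t)$ converges to a limit $\psi(t)$, and that for all $n$ and $t$
\begin{equation}\label{eq:psi}
|n\Delta_n^0(t)-\psi(t)|\le C(1+|t|)^An^{-\delta_0}.
\end{equation}

Since $\E T_n$ is bounded, $|\Delta_n^0(t)|\le C|t|$. Taking $n=\lceil|t|^{-1/2}\rceil$ in \eqref{eq:psi} gives $|\psi(t)|\le C|t|^{\delta_0/2}$ for $0<|t|\le1$. For $|t|\ge1$ take $n=\lceil|t|^k\rceil$ with $k$ large and use Proposition~\ref{prop:cramer}. This shows that $\psi$ decays faster than every power of $|t|$. Therefore
\[
\Psi_\mu(x):=\frac i{2\pi}\int_\R e^{-itx}\,\frac{\psi(t)}t\,dt
\]
is real and smooth, has bounded derivatives, and vanishes at $\pm\infty$.

By Proposition~\ref{prop:cramer}, $T$ has a bounded density. So the function $\Prb(T\le\cdot)+\Psi_\mu/n$ has limits $0$ and $1$ at $\mp\infty$ and a derivative bounded uniformly in $n$. Esseen's smoothing inequality \cite[Section XVI.3]{Feller} bounds the supremum in (ii) by
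\begin{equation}\label{eq:esseen}
C\int_{|t|\le n^2}\frac{|\Delta_n^0(t)-\psi(t)/n|}{|t|}\,dt+Cn^{-2}.
\end{equation}
Let $\tau=\delta_0/(2A)$. The range $|t|\le n^{-2}$ contributes $O(n^{-1-\delta_0})$, by the bounds near zero. The range $n^{-2}\le|t|\le n^\tau$ contributes $O(n^{-1-\delta_0/2}\log n)$, by \eqref{eq:psi}. The rest contributes $O(n^{-2})$, by Proposition~\ref{prop:cramer} and the decay of $\psi$. This proves (ii) with $\delta=\delta_0/3$.

For (i), use \eqref{eq:esseen} with $\psi$ replaced by zero, and split in the same way with an arbitrarily small $\tau>0$. On the middle range apply the first bound of Proposition~\ref{prop:compare}. All estimates used here involve $\mu$ only through $q\le1/c_0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds for the OT distance $\int_0^1|F_{\hat\mu_n}-F_\mu|$ on the interval $[0,1]$. One replaces $N_\eta(x)$ by $K_x^\eta(0)$ and takes $a_\theta=\bar a=0$ and $Q_Y^\theta=0$ in the proofs, omitting all minimizations.
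\end{remark}

\section{Testing for Goodness of Fit}\label{sec:test}

The COT test of \cite{HKM} rejects the hypothesis that the data have law $\mu$ when $T_n$ exceeds the $(1-\alpha)$-quantile $x_\alpha$ of $T$. Under (B1) and (B2), Theorem~\ref{thm:main} shows that its actual level is
\[
\Prb(T_n>x_\alpha)=\alpha-\frac{\Psi_\mu(x_\alpha)}n+O(n^{-1-\delta}),
\]
uniformly in $\alpha\in(0,1)$. The correction can be used without computing $\Psi_\mu$. For $m\le n$, two applications of \eqref{eq:main} give, uniformly in $x$,
\[
\Prb(T_n\le x)=\Big(1-\frac mn\Big)\Prb(T\le x)+\frac mn\,\Prb(T_m\le x)+O(n^{-1}m^{-\delta}).
\]

\subsection{Testing for Uniformity}

For the uniform null hypothesis, the order $1/n$ cannot be improved.

\begin{theorem}\label{thm:unif}
Let $\mu=\lambda$. Then $\E T=(\pi-2)/\sqrt{8\pi}$ and
\[
\E T_n=\int_0^{1/2}\frac{\E|\U_n(s)|}{1-s}\,ds=\Big(1+\frac1{12n}\Big)\E T+O(n^{-3/2}).
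\]
Moreover, $n\sup_x|\Prb(T_n\le x)-\Prb(T\le x)|$ converges to $\sup_x|\Psi_\lambda(x)|\in(0,\infty)$.
\end{theorem}

\begin{proof}
Put $e_n(s)=\E|\U_n(s)|$. For odd $k$, the sequence $S_i=\U_n(i/k)$, $0\le i\le k$, has exchangeable increments. Let $S_{(0)}\le\dots\le S_{(k)}$ be its ordered values. For any such sequence, the Wendel--Port identity (see \cite{Chaumont}) and Kac's formula (see \cite{Spitzer}) state that
\[
S_{(r)}\overset{\mathcal D}=\max_{0\le i\le r}S_i+\min_{0\le i\le k-r}(S_{r+i}-S_r),\qquad\E\max_{0\le i\le r}S_i=\sum_{i=1}^r\frac{\E\max(S_i,0)}i .
\]
Consequently
\[
\E\min_a\sum_{i=0}^k|S_i-a|=\sum_{r>k/2}\E(S_{(r)}-S_{(k-r)})=\sum_{r>k/2}\ \sum_{k-r<i\le r}\frac{e_n(i/k)}i .
\]
Divide by $k+1$ and let $k\to\infty$. Bounded convergence and $e_n(s)=e_n(1-s)$ give
\[
\E T_n=\int_{1/2}^1\int_{1-v}^v\frac{e_n(s)}s\,ds\,dv=\int_0^{1/2}\frac{e_n(s)}{1-s}\,ds .
\]
The same argument applies to $B$, with $e(s)=\sqrt{2s(1-s)/\pi}$ in place of $e_n(s)$. It gives $\E T=\sqrt{2/\pi}\,(\pi/4-1/2)$.

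By de Moivre's formula for the binomial mean deviation,
\[
e_n(s)=2\sqrt n\,s(1-s)\,\Prb\big(\mathrm{Bin}(n-1,s)=\lfloor ns\rfloor\big).
\]
Let $b_2$ be the $1$-periodic extension of $y^2-y+1/6$ from $[0,1]$. For $1/n\le s\le1/2$, Stirling's series yields
\[
e_n(s)=e(s)\Big(1+\frac1{12n}-\frac{b_2(ns)}{2ns(1-s)}+O\big((ns)^{-2}\big)\Big).
\]
The error term and the range $s\le1/n$ contribute $O(n^{-3/2})$ to $\E T_n-\E T$. So does the oscillating term, by integration by parts, since $b_2$ has a bounded primitive. This proves the expansion of the mean.

The last limit exists by Theorem~\ref{thm:main}. Both $T_n$ and $T$ have tails bounded by $2e^{-2x^2}$, by the DKW inequality. If $\Psi_\lambda$ vanished identically, integrating \eqref{eq:main} over $[0,\log n]$ would give $\E T_n-\E T=O(n^{-1-\delta}\log n)$. This contradicts the expansion just proved.
\end{proof}

\section{Discussion and Outlook}\label{sec:disc}

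For regular null distributions, the limit law of the COT statistic has error $O(1/n)$, the same as for the classical quadratic statistics. This is consistent with the small-sample accuracy reported in \cite{HKM}.

We have not tried to optimize $\delta$, and Theorem~\ref{thm:unif} suggests that $\delta=1/2$ may be attainable for smooth densities. The correction $\Psi_\mu$ is determined by the limit of the coefficients $\psi_\eta$ of Proposition~\ref{prop:smooth}, but we have no closed form for it. It is also open whether (B1) alone gives the rate $O(1/n)$. Finally, the two-sample problem needs a further idea. For equal sample sizes the difference of the two empirical processes takes values in a fixed lattice, so the oscillation used in Step~2 of Lemma~\ref{lem:reg} is absent.

\end{document}
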